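\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\sopt}{\sigma_{\mathrm{opt}}^2}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Beta}{Beta}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\osc}{osc}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{defi}{Definition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\title{On the monotonicity of the optimal proxy variance\\ of the Beta and Dirichlet distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the sub-Gaussianity of the Beta and Dirichlet distributions depends on the concentration parameter $\theta$ when the mean is fixed. For every linear functional, we prove that $\theta+1$ times the optimal proxy variance is non-decreasing in $\theta$. Its limits at $0$ and $\infty$ are the best constants in two Pinsker inequalities, which differ by the order of the arguments of the relative entropy. For the Beta distribution, the Kearns--Saul constant divided by $\theta+1$ is thus a sharp \emph{lower} bound, and we obtain the sharp mean-dependent version of the upper bound $\frac{1}{4(\theta+1)}$. These results follow from the monotonicity of the whole cumulant generating function, rescaled so as to fix its second and third derivatives at the origin. The proof rests on a maximum principle for the Euler--Poisson--Darboux equations. We also treat the Dirichlet process, and derive a bound on the cumulant generating function that has the exact variance and skewness.
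\end{abstract}

\section{Introduction}

Sub-Gaussian bounds are among the basic tools of concentration of measure \citep{BLM}. The best constant in such a bound is known for several classical laws, including the Bernoulli distribution \citep{KS,BK,BM} and the Beta distribution \citep{MA}; see \cite{AMN} for further examples. In the Beta case the constant is given by a transcendental equation, from which the role of the parameters is hard to read. This note is about the role of their sum, the concentration parameter, which acts as a sample size in Bayesian statistics.

We use the following terminology.

\begin{defi}[Optimal proxy variance]
The optimal proxy variance of a bounded real random variable $Y$ is
\[
\sopt(Y)=\sup_{\lambda\neq0}\frac{2}{\lambda^2}\ln\E\big[\edr^{\lambda(Y-\E[Y])}\big].
\]
It is at least $\Var[Y]$, and $Y$ is called strictly sub-Gaussian in case of equality.
\end{defi}

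Going from $\Bern(\mu)$ to $\Beta(\theta\mu,\theta(1-\mu))$ keeps the mean and divides the variance by $\theta+1$. It also divides Hoeffding's bound $\sopt\leq\frac14$ by $\theta+1$, as conjectured by \cite{Elder} and proved by \cite{MA}. Between the variance and Hoeffding's bound lies the optimal proxy variance, which for $\Bern(\mu)$ is the Kearns--Saul constant
\begin{equation}\label{eq:g}
\frac{1}{2g(\mu)},\qquad\text{where } g(\mu)=\frac{1}{1-2\mu}\ln\frac{1-\mu}{\mu}\ \text{ and }\ g(\tfrac12)=2 .
\end{equation}
Is it divided by $\theta+1$ as well, by more, or by less?

We show that for $\mu\neq\frac12$ it is always divided by less, and that the discrepancy grows with $\theta$. Write $\kl(x,y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$ and consider the two Pinsker inequalities
\begin{equation}\label{eq:pinsker}
(x-\mu)^2\leq 2c\,\kl(x,\mu)\qquad\text{and}\qquad (x-\mu)^2\leq 2c\,\kl(\mu,x),\qquad x\in(0,1).
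\end{equation}
As $\theta$ goes from $0$ to $\infty$, the quantity $(\theta+1)\sopt$ increases from the best constant $c$ in the first one, which is \eqref{eq:g}, to the best constant in the second. The analogous monotonicity holds for every linear functional of a Dirichlet distribution or of a Dirichlet process. Hence the ratio $\sopt/\Var$ can only move away from $1$ as $\theta$ grows, even though the standardized distribution converges to a Gaussian.

Two earlier comparisons between different values of $\theta$ are close to ours. \cite{LP} proved that Dirichlet means decrease in the convex order as $\theta$ grows. This implies that $\sopt$ is non-increasing, whereas our result limits how fast it can decrease. \cite{PBM} proved that the cumulant generating function, with its argument multiplied by $\theta$, is superadditive in $\theta$. They deduced that it is bounded by its large deviation limit, whose rate function is the reversed relative entropy \citep{LS,GO}. Their bound gives our upper estimate of $\sopt$ with $\theta$ in place of $\theta+1$. It therefore overestimates the variance, by a factor that is unbounded as $\theta\to0$, and does not recover Elder's bound. For the Beta distribution, \cite{Skorski} obtained a Bernstein inequality with the exact variance and skewness. The bound proved here has both of these features for all Dirichlet means, and also the exact large deviation limit.

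The link between sub-Gaussianity and the first inequality in \eqref{eq:pinsker} is the duality of \cite{BG}. For the total variation distance, the best constant was expressed through a balance coefficient by \cite{OW}. \cite{MA} asked how this viewpoint could carry over from the Bernoulli to the Beta distribution. Our results give one answer: for all $\theta$, the proxy variance is controlled from both sides by transport inequalities for the mean measure, provided the entropy is reversed for the upper bound.

The note is organized as follows. The main results, Theorems~\ref{thm:cgf} and~\ref{thm:proxy}, are stated in Section~\ref{sec:main}. Their proof has three steps. A derivative in $\theta$ solves a system of Euler--Poisson--Darboux equations with source terms, one for each pair of coordinates (Section~\ref{sec:epd}). The source term is negative for the pair formed by the largest and the smallest coordinate (Section~\ref{sec:ode}). This partial information is enough for a maximum principle (Section~\ref{sec:max}). We conclude in Section~\ref{sec:proof}. Section~\ref{sec:other} deals with the Beta distribution, the Dirichlet process and tail bounds.

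\section{Monotonicity for the Dirichlet distribution}

\subsection{Notations and main results}\label{sec:main}

Let $d\geq2$, let $\mathcal S$ be the simplex of probability vectors in $\R^d$, and fix $p\in\mathcal S$ with positive coordinates. For $\theta>0$ we set $\alpha_i=\theta p_i$ and let $X\sim\Dir(\theta p)$, whose density on $\mathcal S$ is proportional to $\prod_i x_i^{\alpha_i-1}$. The relative entropy is $D(x\|y)=\sum_i x_i\ln\frac{x_i}{y_i}$. For $f\in\R^d$ we write $\osc f=\max_if_i-\min_if_i$ and $m_n(f)=\sum_ip_i(f_i-p\cdot f)^n$.

By the usual formulas for Dirichlet moments, the centered cumulant generating function satisfies
\begin{equation}\label{eq:K}
K_\theta(f)\overset{\text{def}}{=}\ln\E\big[\edr^{f\cdot(X-p)}\big]=\frac{m_2(f)}{2(\theta+1)}+\frac{m_3(f)}{3(\theta+1)(\theta+2)}+O(\|f\|^4).
\end{equation}
We rescale it so that the first two terms become $\frac12m_2(f)+\frac13m_3(f)$ for all $\theta$:
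\begin{equation}\label{eq:Psi}
\Psi_\theta(f)=\frac{\theta+1}{(\theta+2)^2}\,K_\theta\big((\theta+2)f\big).
\end{equation}
The shift by $2$ is forced. Indeed, once the quadratic term is fixed, a family that is monotone in $\theta$ must have a fixed cubic term too, because that term is odd in $f$.

\begin{thm}[Monotonicity of the cumulant generating function]\label{thm:cgf}
For every non-constant $f\in\R^d$, the function $\theta\mapsto\Psi_\theta(f)$ is strictly increasing on $(0,\infty)$. Its limits at $0$ and $\infty$ are
\begin{align*}
\Psi_0(f)&=\frac14\ln\sum_{i=1}^dp_i\edr^{2(f_i-p\cdot f)}=\max_{x\in\mathcal S}\Big\{\frac12f\cdot(x-p)-\frac14D(x\|p)\Big\},\\
\Psi_\infty(f)&=\max_{x\in\mathcal S}\big\{f\cdot(x-p)-D(p\|x)\big\}.
\end{align*}
\end{thm}

\begin{thm}[Monotonicity of the optimal proxy variance]\label{thm:proxy}
For every $f\in\R^d$, the quantity $c_\theta(f)=(\theta+1)\,\sopt(f\cdot X)$ is non-decreasing in $\theta$. Its limits at $0$ and $\infty$ are
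\[
c_0(f)=\sup_{x\in\mathcal S\setminus\{p\}}\frac{(f\cdot(x-p))^2}{2D(x\|p)}\qquad\text{and}\qquad
c_\infty(f)=\sup_{x\in\mathcal S\setminus\{p\}}\frac{(f\cdot(x-p))^2}{2D(p\|x)} .
\]
In particular,
\[
\frac{c_0(f)}{\theta+1}\leq\sopt(f\cdot X)\leq\frac{c_\infty(f)}{\theta+1}\qquad\text{for all }\theta>0,
\]
and for every $p$ and $f$, both numerators are the best possible constants independent of $\theta$.
\end{thm}

The constant $c_0(f)$ is the optimal proxy variance of the discrete variable that equals $f_i$ with probability $p_i$. Since $\Var[f\cdot X]=m_2(f)/(\theta+1)$, strict sub-Gaussianity can be lost as $\theta$ grows, but never gained.

\begin{cor}\label{cor:threshold}
For every $f\in\R^d$ there is a threshold $\theta_c\in[0,\infty]$ such that $f\cdot X$ is strictly sub-Gaussian if and only if $\theta\leq\theta_c$. On $(\theta_c,\infty)$, the function $\theta\mapsto c_\theta(f)$ is strictly increasing. Moreover, $\theta_c=\infty$ if and only if $c_\infty(f)=m_2(f)$.
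\end{cor}

\subsection{Connection with the Euler--Poisson--Darboux equations}\label{sec:epd}

Let $M(f)=\E[\edr^{f\cdot X}]$, which is real analytic in $(\theta,f)$. Its partial derivatives $M_i=\partial_iM$ and $M_{ij}=\partial_i\partial_jM$ in $f$ are positive, and satisfy $\sum_iM_i=M$ and $\sum_jM_{ij}=M_i$. Like every Dirichlet average \citep[Chapter~5]{Carlson}, $M$ solves the Euler--Poisson--Darboux system
\begin{equation}\label{eq:EPD}
L_{ij}M=0,\qquad\text{where } L_{ij}=(f_i-f_j)\partial_i\partial_j-\alpha_j\partial_i+\alpha_i\partial_j .
\end{equation}
To check this for $i\neq j$, condition on the coordinates other than $i$ and $j$. The ratio $B=X_i/(X_i+X_j)$ then has law $\Beta(\alpha_i,\alpha_j)$, and integration by parts gives $\E[B(1-B)h'(B)]=\E[(\alpha_jB-\alpha_i(1-B))h(B)]$ for smooth $h$. It remains to take $h(B)=\edr^{f\cdot X}$ and to multiply by $X_i+X_j$.

Differentiating \eqref{eq:Psi} with $p$ fixed, we find
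\begin{equation}\label{eq:Z}
\partial_\theta\Psi_\theta(f)=\frac{Z((\theta+2)f)}{(\theta+2)^3},\qquad\text{where } Z=(\theta+1)(\theta+2)\,\partial_\theta K_\theta+(\theta+1)f\cdot\nabla K_\theta-\theta K_\theta .
\end{equation}
We must show that $Z$ is positive at non-constant vectors. As $K_\theta=\ln M-p\cdot f$, this amounts to the positivity of
\begin{equation}\label{eq:H}
H\overset{\text{def}}{=}MZ=(\theta+1)(\theta+2)\,\partial_\theta M+(\theta+1)f\cdot\nabla M-\theta M\ln M-(p\cdot f)M .
\end{equation}
By \eqref{eq:K}, the Taylor polynomial of order two of $Z$ at the origin is zero. Moreover $Z$ is unchanged when the same constant is added to all the coordinates of $f$. Therefore:
\begin{equation}\label{eq:flat}
H,\ \nabla H\text{ and }\nabla^2H\text{ vanish at every constant vector.}
\end{equation}

We now apply $L_{ij}$ to the four terms of \eqref{eq:H}. Differentiating \eqref{eq:EPD} in $\theta$ gives $L_{ij}\partial_\theta M=p_jM_i-p_iM_j$. The function $f\mapsto M(\lambda f)$ solves \eqref{eq:EPD} for every $\lambda$, so that $L_{ij}(f\cdot\nabla M)=0$. The chain and product rules, together with $\alpha_jp_i=\alpha_ip_j$, give
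\[
L_{ij}(M\ln M)=(f_i-f_j)\frac{M_iM_j}{M},\qquad L_{ij}\big((p\cdot f)M\big)=(f_i-f_j)(p_iM_j+p_jM_i).
\]
In terms of the ratios $\omega_i=p_iM/M_i$, we obtain
\begin{equation}\label{eq:source}
L_{ij}H=\frac{p_ip_jM}{\omega_i\omega_j}\Big[(\theta+1)(\theta+2)(\omega_j-\omega_i)-(f_i-f_j)(\theta+\omega_i+\omega_j)\Big].
\end{equation}

\subsection{The source term is negative for an extreme pair}\label{sec:ode}

We say that $(i,j)$ is an \emph{extreme pair} for $f$ if $f_i=\max_kf_k>\min_kf_k=f_j$.

\begin{lem}\label{lem:source}
If $(i,j)$ is an extreme pair for $f$, then $L_{ij}H(f)<0$.
\end{lem}

\begin{proof}
We use the following elementary fact three times.
\begin{itemize}
\item[($*$)] Let $y\in\mathcal C^1[0,T]$ and $\gamma\in\mathcal C[0,T]$ satisfy $y(0)=0$ and $\gamma(0)>0$. If $\lambda y'(\lambda)+\gamma(\lambda)y(\lambda)$ is non-negative (resp.\ positive) on $(0,T]$, then so is $y$.
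\end{itemize}
Indeed, $y(\lambda)\exp\big(-\int_\lambda^T\gamma(t)\frac{\ddr t}{t}\big)$ is non-decreasing (resp.\ increasing) and tends to $0$ as $\lambda\to0$.

\medskip\noindent\emph{Step 1: differential equations along a ray.}
We relabel the coordinates so that $(i,j)=(d,1)$. The $\omega_k$ are unchanged when a constant is added to $f$, so we may assume that $f=\lambda z$ with $\lambda>0$, $z\in[0,1]^d$, $z_1=0$ and $z_d=1$. We fix $z$ and view all quantities as analytic functions of $\lambda\geq0$. We have $\omega_k(0)=1$ and
\begin{equation}\label{eq:u}
\sum_k\frac{p_k}{\omega_k}=1,\qquad u\overset{\text{def}}{=}\frac{\ddr}{\ddr\lambda}\ln M(\lambda z)=\sum_k\frac{p_kz_k}{\omega_k}.
\end{equation}
Since $M_{kl}>0$, equation \eqref{eq:EPD} shows that $\omega_l-\omega_k$ has the sign of $z_k-z_l$ when $\lambda>0$. With \eqref{eq:u}, this gives
\begin{equation}\label{eq:order}
0<\omega_d<1<\omega_1\qquad\text{for }\lambda>0.
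\end{equation}
Summing $L_{kl}M=0$ over $l$ yields $\lambda\frac{\ddr}{\ddr\lambda}\ln M_k(\lambda z)=\lambda z_k-\theta(1-\omega_k)$, that is,
\begin{equation}\label{eq:ode}
\lambda\omega_k'=\omega_k\big(\lambda(u-z_k)+\theta(1-\omega_k)\big).
\end{equation}
Let us define
\[
s=\omega_1+\omega_d,\qquad\delta=\omega_1-\omega_d,\qquad N=\lambda-\theta\delta,\qquad C_k=(1-z_k)\omega_1+z_k\omega_d-\omega_k,
\]
and, using \eqref{eq:u} for the second equality,
\begin{equation}\label{eq:C}
C=\sum_k\frac{p_k}{\omega_k}C_k=\omega_1-1-u\delta .
\end{equation}
The functions $\delta$, $N$, $C_k$ and $C$ vanish at $\lambda=0$, and $s(0)=2$. From \eqref{eq:ode} we get
\[
\lambda\delta'=\lambda(u\delta+\omega_d)-\theta\delta(s-1),\qquad \lambda s'=\lambda(us-\omega_d)-\theta(\omega_1^2+\omega_d^2-s).
\]
Eliminating $u$ by means of \eqref{eq:C} turns these equations into
\begin{equation}\label{eq:ds}
\lambda\delta'=(s-1)N-\lambda C,\qquad \lambda s'=\frac{(\omega_1^2+\omega_d^2-s)N-\lambda sC}{\delta}.
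\end{equation}

\medskip\noindent\emph{Step 2: $N>0$ and $C\geq0$ for all $\lambda>0$.}
The first equation in \eqref{eq:ds} gives
\begin{equation}\label{eq:N}
\lambda N'+\theta(s-1)N=\lambda(1+\theta C).
\end{equation}
For $C_k$, we combine \eqref{eq:ode} with the two identities
\[
\omega_d-\omega_k=C_k-(1-z_k)\delta,\qquad(1-z_k)\omega_1^2+z_k\omega_d^2=(\omega_k+C_k)^2+z_k(1-z_k)\delta^2,
\]
and obtain
\begin{equation}\label{eq:Ck}
\lambda C_k'+\big[\theta(2\omega_k+C_k-1)+\lambda(z_k-u)\big]C_k=z_k(1-z_k)\,\delta N .
\end{equation}
The coefficients of $N$ in \eqref{eq:N} and of $C_k$ in \eqref{eq:Ck} both equal $\theta$ at $\lambda=0$. Dividing \eqref{eq:N} by $\lambda$ and letting $\lambda\to0$ shows that $N'(0)=\frac1{\theta+1}$, hence also $\delta'(0)=\frac1{\theta+1}$. In particular $N>0$ for small $\lambda>0$.

Suppose that $N$ has a first positive zero $T$. By ($*$) and \eqref{eq:Ck}, all the $C_k$ are non-negative on $[0,T]$, and so is $C$. Then ($*$) and \eqref{eq:N} give $N(T)>0$, a contradiction. Thus $N>0$ on $(0,\infty)$, and \eqref{eq:Ck} gives $C\geq0$ there.

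\medskip\noindent\emph{Step 3: conclusion.}
Let $\Phi=\lambda(\theta+s)/\delta$. This function is positive and smooth on $[0,\infty)$, with $\Phi(0)=(\theta+1)(\theta+2)$. By \eqref{eq:source}, the lemma states that $y=\Phi-\Phi(0)$ is positive for $\lambda>0$. We have
\[
\omega_1^2+\omega_d^2-s=(s-1)(s-2)+2(\omega_1-1)(1-\omega_d).
\]
Inserting this and \eqref{eq:ds} into $\frac{\lambda\Phi'}{\Phi}=1+\frac{\lambda s'}{\theta+s}-\frac{\lambda\delta'}{\delta}$ gives
\begin{equation}\label{eq:Phi}
(\theta+s)\frac{\lambda\Phi'}{\Phi}=\theta+s-(\theta+2)(s-1)\frac N\delta+G,\qquad G=\frac{2(\omega_1-1)(1-\omega_d)N+\theta\lambda C}{\delta}.
\end{equation}
By \eqref{eq:order} and Step 2, $G>0$ for $\lambda>0$. We multiply \eqref{eq:Phi} by $\theta+s$, substitute $\frac N\delta=\frac{\Phi}{\theta+s}-\theta$, and use the identity
\[
(\theta+s)^2+\theta(\theta+2)(s-1)(\theta+s)=(\theta+1)^2(s-2)^2+(\theta+1)(\theta+2)^2(s-1).
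\]
(Both sides are quadratic in $s$, have the same leading coefficient, and agree at $s=1$ and $s=2$.) The outcome is
\[
\lambda y'+\frac{(\theta+2)(s-1)\Phi}{(\theta+s)^2}\,y=\frac{\Phi}{(\theta+s)^2}\Big[(\theta+1)^2(s-2)^2+(\theta+s)G\Big]>0 .
\]
The coefficient of $y$ equals $\theta+1$ at $\lambda=0$, so ($*$) gives $y>0$.
\end{proof}

\subsection{A maximum principle involving only extreme pairs}\label{sec:max}

To make use of Lemma~\ref{lem:source}, we connect $f$ to the constant vectors by truncating it from above and from below. Only extreme coordinates move in this process, and the system reduces to one hyperbolic equation in the two truncation levels. We treat that equation by a variant of Riemann's method \citep[Chapter~V]{CH}. The Riemann function is replaced by an explicit product $V$, modelled on its elementary prefactor in the classical case $d=2$.

\begin{lem}\label{lem:max}
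Let $H\in\mathcal C^\infty(\R^d)$ satisfy \eqref{eq:flat}. Assume that $L_{ij}H(f)<0$ whenever $(i,j)$ is an extreme pair for $f$. Then $H(f)>0$ for every non-constant $f$.
\end{lem}

\begin{proof}
Fix a non-constant $f$, with minimum $a_0$ and maximum $b_0$. For $(a,b)$ in the triangle $\mathcal T=\{a_0\leq a\leq b\leq b_0\}$, the \emph{truncation} $f^{a,b}$ is the vector with coordinates $\min(\max(f_k,a),b)$. We first prove the following claim.
\begin{itemize}
\item[($**$)] Let $\eta\geq0$. If the function $H+\eta\osc^2$ is non-negative at all truncations of $f$, then it is positive at $f$.
\end{itemize}
Set $\ell=b-a$ and $W(a,b)=H(f^{a,b})+\eta\ell^2$, and let
\[
I=\{i:f_i>b\},\qquad J=\{j:f_j<a\},\qquad\alpha_+=\sum_{i\in I}\alpha_i,\qquad\alpha_-=\sum_{j\in J}\alpha_j .
\]
The function $W$ is continuous on $\mathcal T$. All derivatives below are taken in the interior of $\mathcal T$, away from the finitely many lines $a=f_k$ and $b=f_k$. There we have
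\[
W_b=\sum_{i\in I}\partial_iH(f^{a,b})+2\eta\ell,\qquad W_a=\sum_{j\in J}\partial_jH(f^{a,b})-2\eta\ell .
\]
By \eqref{eq:flat}, $W=O(\ell^2)$, $W_a$ and $W_b$ are $O(\ell)$, and $W_{ab}$ is bounded. The set $I\times J$ is non-empty and consists of extreme pairs for $f^{a,b}$, so that
\begin{equation}\label{eq:LW}
\mathcal LW\overset{\text{def}}{=}-W_{ab}+\frac{\alpha_-W_b-\alpha_+W_a}{\ell}=-\frac1\ell\sum_{i\in I,\,j\in J}L_{ij}H(f^{a,b})+2\eta(1+\alpha_-+\alpha_+)>0 .
\end{equation}
For $a<b$ we define
\begin{gather*}
V=\prod_{i\in I}\Big(\frac{\ell}{f_i-a}\Big)^{\alpha_i}\prod_{j\in J}\Big(\frac{\ell}{b-f_j}\Big)^{\alpha_j},\\
R=\sum_{i\in I}\alpha_i\Big(\frac1\ell-\frac1{f_i-a}\Big),\qquad S=\sum_{j\in J}\alpha_j\Big(\frac1\ell-\frac1{b-f_j}\Big).
\end{gather*}
These three functions are continuous, because a factor equals $1$, and a summand equals $0$, at the moment when its index enters or leaves $I$ or $J$. They satisfy
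\begin{equation}\label{eq:RS}
0<V\leq1,\qquad0\leq R\leq\frac{\alpha_+}{\ell},\qquad0\leq S\leq\frac{\alpha_-}{\ell},
\end{equation}
as well as $V_a=-(\frac{\alpha_-}{\ell}+R)V$, $V_b=(\frac{\alpha_+}{\ell}+S)V$ and $R_b=-\frac{\alpha_+}{\ell^2}$. Set $F_1=RVW$ and $F_2=V(W_b+\frac{\alpha_+}{\ell}W)$. Then
\begin{align*}
\partial_bF_1&=V\Big[RW_b+R\Big(\frac{\alpha_+}{\ell}+S\Big)W-\frac{\alpha_+}{\ell^2}W\Big],\\
\partial_aF_2&=V\Big[W_{ab}+\frac{\alpha_+}{\ell}W_a+\frac{\alpha_+}{\ell^2}W-\Big(\frac{\alpha_-}{\ell}+R\Big)\Big(W_b+\frac{\alpha_+}{\ell}W\Big)\Big].
\end{align*}
Both expressions are bounded on $\mathcal T$, and adding them gives
\begin{equation}\label{eq:div}
-\partial_bF_1-\partial_aF_2=V\Big[\mathcal LW+\Big(\frac{\alpha_+\alpha_-}{\ell^2}-RS\Big)W\Big].
\end{equation}

We integrate \eqref{eq:div} over $\mathcal T$. For fixed $a$, the function $F_1$ is continuous in $b$. It tends to $0$ as $b\to a$, and it vanishes at $b=b_0$, where $I$ is empty. Thus $\partial_bF_1$ has integral zero.

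For fixed $b\notin\{f_1,\dots,f_d\}$, the function $F_2$ is continuous in $a$, since $I$ does not depend on $a$. It tends to $0$ as $a\to b$. At $a=a_0$ the set $J$ is empty, so that $F_2(a_0,b)=\partial_b(VW)(a_0,b)$. Thus the integral of $-\partial_aF_2$ is $(VW)(a_0,b_0)=W(a_0,b_0)$. We have shown that
\[
H(f)+\eta(\osc f)^2=\iint_{\mathcal T}V\Big[\mathcal LW+\Big(\frac{\alpha_+\alpha_-}{\ell^2}-RS\Big)W\Big]\ddr a\,\ddr b .
\]
If $W\geq0$ on $\mathcal T$, the integrand is positive by \eqref{eq:LW} and \eqref{eq:RS}. This proves ($**$).

By \eqref{eq:flat}, the function $H(f^{a,b})/\ell^2$, extended by $0$ on the diagonal, is continuous on the compact set $\mathcal T$. Let $-\eta\leq0$ be its minimum. If $\eta>0$, the minimum is attained at a non-constant truncation $\tilde f$. The truncations of $\tilde f$ are truncations of $f$, so $H+\eta\osc^2$ is non-negative at all of them and vanishes at $\tilde f$. This contradicts ($**$) applied to $\tilde f$. Hence $\eta=0$, and ($**$) gives $H(f)>0$.
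\end{proof}

\subsection{Proof of the main results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:cgf}]
By \eqref{eq:flat} and Lemmas~\ref{lem:source} and~\ref{lem:max}, the function \eqref{eq:H} is positive at non-constant vectors. Hence $\partial_\theta\Psi_\theta(f)>0$ by \eqref{eq:Z}.

As $\theta\to0$, we have $\E[X]=p$ and $\E[X_iX_j]=\frac{\theta}{\theta+1}p_ip_j\to0$ for $i\neq j$. So $X$ converges in law to a random vertex of $\mathcal S$ with distribution $p$. This gives the first expression of $\Psi_0$, and the second is the Gibbs variational formula.

The limit at infinity is the classical one, and can be seen as follows. The density of $\Dir(\theta p)$ with respect to $\Dir(p)$ is proportional to $\edr^{-(\theta-1)D(p\|x)}$. Denoting by $\|\cdot\|_q$ the $L^q$ norm under $\Dir(p)$, we get for $\theta\geq2$
\[
\frac{K_\theta((\theta-1)f)}{\theta-1}=\ln\big\|\edr^{f\cdot(x-p)-D(p\|x)}\big\|_{\theta-1}-\ln\big\|\edr^{-D(p\|x)}\big\|_{\theta-1}.
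\]
Both functions inside the norms are continuous on $\mathcal S$, so the right-hand side tends to $\Psi_\infty(f)$. Finally, $|K_\theta((\theta+2)f)-K_\theta((\theta-1)f)|\leq3\osc f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proxy} and Corollary~\ref{cor:threshold}]
The change of variable $\lambda=(\theta+2)t$ gives
\begin{equation}\label{eq:c}
c_\theta(f)=\sup_{t\neq0}\frac{2\Psi_\theta(tf)}{t^2}.
\end{equation}
This formula also holds for $\theta=0$ and $\theta=\infty$, as one sees by inserting the variational expressions of $\Psi_0$ and $\Psi_\infty$ and optimizing over $t$ first. By Theorem~\ref{thm:cgf}, $c_\theta(f)$ is non-decreasing on $[0,\infty]$. Exchanging the suprema over $\theta$ and $t$ shows that it tends to $c_\infty(f)$ at infinity. By convexity, $\E[\edr^{\lambda f\cdot X}]\leq\sum_ip_i\edr^{\lambda f_i}$, so that $c_0(f)\leq c_\theta(f)\leq(\theta+1)c_0(f)$. This gives the limit at $0$.

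The variable $f\cdot X$ is strictly sub-Gaussian if and only if $\Psi_\theta(tf)\leq\frac12m_2(f)t^2$ for all $t$. This condition is closed in $\theta$ and is inherited by smaller values of $\theta$, which defines $\theta_c$. It holds for all $\theta$ exactly when $c_\infty(f)=m_2(f)$. The ratio in \eqref{eq:c} tends to $m_2(f)$ as $t\to0$ and to $0$ as $|t|\to\infty$. For $\theta>\theta_c$ the supremum is therefore attained at some $t\neq0$, and the strict monotonicity of $\Psi_\theta(tf)$ implies that of $c_\theta(f)$.
\end{proof}

\begin{rem}
Every threshold in $(0,\infty)$ occurs already for $d=3$. Take $p=(\rho,\rho,1-2\rho)$ with $\frac16<\rho<\frac14$, and $Y=X_1-X_2$. The product of $Y$ and an independent Gamma variable of shape $\theta$ has moment generating function $(1-\lambda^2)^{-\theta\rho}$. Hence, with rising factorials,
\[
\E[\edr^{\lambda Y}]=\sum_{n\geq0}b_n\frac{\lambda^{2n}}{n!},\qquad b_n=\frac{(\theta\rho)_n}{(\theta)_{2n}} .
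\]
We compare this series with $\edr^{b_1\lambda^2}$ term by term, as \cite{MA} did for the symmetric Beta distribution. For $n\geq1$, the inequality $b_{n+1}\leq b_1b_n$ is equivalent to $\theta+1\leq\rho(4\theta+4n+2)$. The case $n=1$ is necessary for strict sub-Gaussianity and implies all the others. Therefore $\theta_c=\frac{6\rho-1}{1-4\rho}$.
\end{rem}

\section{Consequences for related distributions}\label{sec:other}

\subsection{Sharp bounds for the Beta distribution}

For $\mu\in(0,1)$, let $r(\mu)$ be the best constant in the second inequality of \eqref{eq:pinsker}:
\[
r(\mu)=\sup_{x\in(0,1)\setminus\{\mu\}}\frac{(x-\mu)^2}{2\kl(\mu,x)} .
\]

\begin{thm}[Sharp bounds for the Beta distribution]\label{thm:beta}
Let $B\sim\Beta(\alpha,\beta)$ with $\alpha\neq\beta$, and let $\mu=\frac{\alpha}{\alpha+\beta}$. Then
\[
\frac{1}{2g(\mu)}<(\alpha+\beta+1)\,\sopt(B)<r(\mu)<\frac14 .
\]
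For fixed $\mu$, the quantity $(\alpha+\beta+1)\sopt(B)$ increases strictly from $\frac1{2g(\mu)}$ to $r(\mu)$ as $\alpha+\beta$ goes from $0$ to $\infty$. The function $r$ is continuous, symmetric about $\frac12$, non-decreasing on $(0,\frac12]$ and larger than $\frac15$, with $r(\frac12)=\frac14$.
\end{thm}

\begin{proof}
We apply Theorem~\ref{thm:proxy} and Corollary~\ref{cor:threshold} with $p=(\mu,1-\mu)$ and $f=(1,0)$. Then $c_0(f)$ is the constant \eqref{eq:g} and $c_\infty(f)=r(\mu)$. Since $m_3(f)\neq0$, expansion \eqref{eq:K} shows that $\theta_c=0$.

It remains to study $r$. From $\kl(\mu,x)=\int_\mu^x\frac{y-\mu}{y(1-y)}\ddr y$ we get
\begin{equation}\label{eq:klint}
\frac{2\kl(\mu,x)}{(x-\mu)^2}=\int_0^1\frac{2t\,\ddr t}{y_t(1-y_t)},\qquad y_t=(1-t)\mu+tx .
\end{equation}
The integral tends to infinity as $x\to0$ or $1$, so its infimum $1/r(\mu)$ over $x$ is attained. The integral is at least $4$, with equality only for $x=\mu=\frac12$. It is also jointly convex in $(\mu,x)$ and invariant under $(\mu,x)\mapsto(1-\mu,1-x)$. Hence $1/r$ is convex and symmetric, which gives continuity and monotonicity. Taking $x=0.7$ and letting $\mu\to0$, we conclude that $r\geq0.49/(2\ln\frac{10}3)>\frac15$.
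\end{proof}

For instance, every Beta distribution with mean $0.1$ satisfies $0.182<(\alpha+\beta+1)\sopt<0.229$. The two limits behave very differently when the mean tends to $0$ or $1$. The Kearns--Saul constant then vanishes while $r$ stays above $\frac15$. So for a bound valid for all $\alpha+\beta$, knowledge of the mean lowers Elder's constant $\frac14$ by less than twenty percent.

\subsection{Monotonicity for the Dirichlet process}

Let $P_0$ be a probability measure on a measurable space, and let $P$ be a Dirichlet process with parameter $\theta P_0$ \citep{Ferguson}. For a bounded measurable function $f$, we write $Pf=\int f\,\ddr P$ and $K_\theta(f)=\ln\E[\edr^{Pf-P_0f}]$, and we define $\Psi_\theta$ by \eqref{eq:Psi}. The definitions of $\Psi_0$ and $\Psi_\infty$ carry over, with suprema over the probability measures $Q\ll P_0$. For a non-empty family $\mathcal F$ of such functions, let $\|Q-P_0\|_{\mathcal F}=\sup_{f\in\mathcal F}|Qf-P_0f|$. The balance coefficient of $P_0$ is $\mu_0=\sup_A\min\{P_0(A),1-P_0(A)\}$, and we assume that it is positive.

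\begin{thm}[Monotonicity for the Dirichlet process]\label{thm:dp}
For every bounded measurable $f$, the function $\theta\mapsto\Psi_\theta(f)$ is non-decreasing, with limits $\Psi_0(f)$ and $\Psi_\infty(f)$. For every family $\mathcal F$, the quantity $(\theta+1)\sup_{f\in\mathcal F}\sopt(Pf)$ is non-decreasing in $\theta$. Its limits at $0$ and $\infty$ are respectively the best constants $c$ such that, for all $Q\ll P_0$,
\[
\|Q-P_0\|_{\mathcal F}^2\leq2c\,D(Q\|P_0)\qquad\text{and}\qquad\|Q-P_0\|_{\mathcal F}^2\leq2c\,D(P_0\|Q).
\]
When $\mathcal F$ consists of all measurable functions with values in $[0,1]$, these limits are $\frac1{2g(\mu_0)}$ and $r(\mu_0)$.
\end{thm}

\begin{proof}
Suppose first that $f$ takes finitely many values, and let $A_1,\dots,A_d$ be its level sets of positive $P_0$-measure. The vector $(P(A_k))_k$ has a Dirichlet distribution. For given masses $Q(A_k)$, both relative entropies are smallest when $\ddr Q/\ddr P_0$ is constant on each $A_k$. The first statement therefore reduces to Theorem~\ref{thm:cgf}, the case $d=1$ being trivial. It extends to bounded $f$ by uniform approximation, because $|\Psi_\theta(f)-\Psi_\theta(\tilde f)|\leq2\|f-\tilde f\|_\infty$ for all $\theta\in[0,\infty]$.

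The proof of Theorem~\ref{thm:proxy} now applies, with an additional supremum over $\mathcal F$.

For functions with values in $[0,1]$, $\|Q-P_0\|_{\mathcal F}=\sup_A|Q(A)-P_0(A)|$. By the same reduction, the two constants are the suprema of $\frac1{2g(P_0(A))}$ and of $r(P_0(A))$ over the sets with $0<P_0(A)<1$. The first equals $\frac1{2g(\mu_0)}$, which is the result of \cite{OW}. The second equals $r(\mu_0)$ by Theorem~\ref{thm:beta}.
\end{proof}

\begin{rem}
On a finite space, taking for $\mathcal F$ the Euclidean unit sphere gives the monotonicity and the two sharp bounds for the optimal proxy variance of the Dirichlet \emph{vector}. This constant differs in general from the largest marginal proxy variance, which is the value given in Theorem~3 of \cite{MA}. The termwise comparison of series used there applies to directions with non-negative coordinates. For $d=2$, the direction $(1,-1)/\sqrt2$ gives twice that value.
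\end{rem}

\subsection{Tail bounds and quadratic forms on the sphere}

We return to the finite setting of Section~\ref{sec:main}, and set $\mathcal K(z)=\inf\{D(p\|x):x\in\mathcal S,\ f\cdot(x-p)=z\}$.

\begin{cor}\label{cor:tail}
For all $\theta>0$ and $f\in\R^d$,
\begin{equation}\label{eq:sandwich}
\frac{(\theta+2)^2}{\theta+1}\,\Psi_0\Big(\frac{f}{\theta+2}\Big)\leq\ln\E\big[\edr^{f\cdot(X-p)}\big]\leq\frac{(\theta+2)^2}{\theta+1}\,\Psi_\infty\Big(\frac{f}{\theta+2}\Big),
\end{equation}
and the three members agree up to $O(\|f\|^4)$. For all $\epsilon\geq0$,
\begin{equation}\label{eq:tail}
\P\big(f\cdot(X-p)\geq\epsilon\big)\leq\exp\Big(-\frac{(\theta+2)^2}{\theta+1}\,\mathcal K\Big(\frac{\theta+1}{\theta+2}\,\epsilon\Big)\Big).
\end{equation}
\end{cor}

\begin{proof}
Inequalities \eqref{eq:sandwich} restate $\Psi_0\leq\Psi_\theta\leq\Psi_\infty$, and the expansion of $\Psi_0$ is immediate. To expand $\Psi_\infty$, assume that $p\cdot f=0$ and let $v=\frac{\ddr}{\ddr t}\Psi_\infty(tf)$. The maximizer $x$ that defines $\Psi_\infty(tf)$ satisfies $f\cdot x=v$ and $x_i=p_i/(1-t(f_i-v))$. Hence
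\begin{equation}\label{eq:Rtransform}
\sum_i\frac{p_i}{1-t(f_i-v)}=1,
\end{equation}
which gives $v=m_2(f)t+m_3(f)t^2+O(t^3)$, as required.

The function $\mathcal K$ is convex and lower semi-continuous, and its Legendre transform is $t\mapsto\Psi_\infty(tf)\geq0$. Therefore $\mathcal K(z)=\sup_{t\geq0}\{tz-\Psi_\infty(tf)\}$ for $z\geq0$, and \eqref{eq:tail} is the Chernoff bound associated with \eqref{eq:sandwich}.
\end{proof}

In our notation, the bound of \citet[Theorem~3.3]{PBM} reads $K_\theta(f)\leq\theta\Psi_\infty(f/\theta)$. Along any non-constant direction, the upper bound in \eqref{eq:sandwich} is the smaller of the two near the origin, and theirs is the smaller far from it.

For a Beta variable $B$ with mean $\mu$, and $0<\epsilon\leq1-\mu$, Jensen's inequality in \eqref{eq:klint} shows that the right-hand side of \eqref{eq:tail} is at most
\[
\exp\Bigg(-\frac{\epsilon^2}{2\Var[B]+\frac{4(1-2\mu)}{3(\theta+2)}\epsilon-\frac{\theta+1}{(\theta+2)^2}\epsilon^2}\Bigg).
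\]
Dropping the last term of the denominator, and the middle one when it is negative, gives the inequality of \cite{Skorski}. Other refinements of the entropy tail bound, which do not go through the cumulant generating function of $f\cdot X$, are due to \cite{HD} and \cite{Perrault}. We do not claim that \eqref{eq:tail} improves on those.

\begin{rem}
Let $U$ be uniform on the unit sphere of $\R^d$ (resp.\ $\mathbb C^d$), and let $A$ be a symmetric (resp.\ Hermitian) matrix with eigenvalues $f_1,\dots,f_d$. Then $U^*AU$ has the law of $f\cdot X$ with $p$ uniform and $\theta=d/2$ (resp.\ $\theta=d$), so $M$ is the rank one spherical integral. Equation \eqref{eq:Rtransform} says that $v$ is the $R$-transform of the spectral distribution of $A$, and $\Psi_\infty$ is the large-dimensional limit found by \cite{GM}. \cite{MP} used these integrals to interpolate between classical and free convolution. Theorem~\ref{thm:cgf} shows that, in the normalization \eqref{eq:Psi}, the passage from the classical to the free cumulant generating function is monotone.
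\end{rem}

\begin{thebibliography}{99}

\bibitem[Arbel et~al.(2020)]{AMN}
Arbel, J., Marchal, O., and Nguyen, H.~D. (2020). On strict sub-Gaussianity, optimal proxy variance and symmetry for bounded random variables. \emph{ESAIM Probab. Stat.}, 24:39--55.

\bibitem[Berend and Kontorovich(2013)]{BK}
Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. \emph{Electron. Commun. Probab.}, 18(3):1--7.

\bibitem[Bobkov and G\"otze(1999)]{BG}
Bobkov, S.~G. and G\"otze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. \emph{J. Funct. Anal.}, 163:1--28.

\bibitem[Boucheron et~al.(2013)]{BLM}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Buldygin and Moskvichova(2013)]{BM}
Buldygin, V.~V. and Moskvichova, K.~K. (2013). The sub-Gaussian norm of a binary random variable. \emph{Theory Probab. Math. Statist.}, 86:33--49.

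\bibitem[Carlson(1977)]{Carlson}
Carlson, B.~C. (1977). \emph{Special Functions of Applied Mathematics}. Academic Press.

\bibitem[Courant and Hilbert(1962)]{CH}
Courant, R. and Hilbert, D. (1962). \emph{Methods of Mathematical Physics}, volume~II. Interscience.

\bibitem[Elder(2016)]{Elder}
Elder, S. (2016). Bayesian adaptive data analysis guarantees from subgaussianity. arXiv:1611.00065.

\bibitem[Ferguson(1973)]{Ferguson}
Ferguson, T.~S. (1973). A Bayesian analysis of some nonparametric problems. \emph{Ann. Statist.}, 1:209--230.

\bibitem[Ganesh and O'Connell(2000)]{GO}
Ganesh, A.~J. and O'Connell, N. (2000). A large-deviation principle for Dirichlet posteriors. \emph{Bernoulli}, 6:1021--1034.

\bibitem[Guionnet and Ma\"{\i}da(2005)]{GM}
Guionnet, A. and Ma\"{\i}da, M. (2005). A Fourier view on the $R$-transform and related asymptotics of spherical integrals. \emph{J. Funct. Anal.}, 222:435--490.

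\bibitem[Henzi and D\"umbgen(2023)]{HD}
Henzi, A. and D\"umbgen, L. (2023). Some new inequalities for beta distributions. \emph{Statist. Probab. Lett.}, 195:109783.

\bibitem[Kearns and Saul(1998)]{KS}
Kearns, M. and Saul, L. (1998). Large deviation methods for approximate probabilistic inference. In \emph{Proceedings of the Fourteenth Conference on Uncertainty in Artificial Intelligence}, pages 311--319.

\bibitem[Letac and Piccioni(2018)]{LP}
Letac, G. and Piccioni, M. (2018). Dirichlet curves, convex order and Cauchy distribution. \emph{Bernoulli}, 24:1--29.

\bibitem[Lynch and Sethuraman(1987)]{LS}
Lynch, J. and Sethuraman, J. (1987). Large deviations for processes with independent increments. \emph{Ann. Probab.}, 15:610--627.

\bibitem[Marchal and Arbel(2017)]{MA}
Marchal, O. and Arbel, J. (2017). On the sub-Gaussianity of the Beta and Dirichlet distributions. \emph{Electron. Commun. Probab.}, 22:1--14. Theorem numbers refer to arXiv:1705.00048.

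\bibitem[Mergny and Potters(2021)]{MP}
Mergny, P. and Potters, M. (2021). Rank one HCIZ at high temperature: interpolating between classical and free convolutions. arXiv:2101.01810.

\bibitem[Ordentlich and Weinberger(2005)]{OW}
Ordentlich, E. and Weinberger, M.~J. (2005). A distribution dependent refinement of Pinsker's inequality. \emph{IEEE Trans. Inform. Theory}, 51:1836--1840.

\bibitem[Perrault(2025)]{Perrault}
Perrault, P. (2025). Sharper perturbed-Kullback-Leibler exponential tail bounds for Beta and Dirichlet distributions. arXiv:2508.07991.

\bibitem[Perrault et~al.(2024)]{PBM}
Perrault, P., Belomestny, D., M\'enard, P., Moulines, \'E., Naumov, A., Tiapkin, D., and Valko, M. (2024). A new bound on the cumulant generating function of Dirichlet processes. arXiv:2409.18621.

\bibitem[Skorski(2023)]{Skorski}
Skorski, M. (2023). Bernstein-type bounds for beta distribution. \emph{Mod. Stoch. Theory Appl.}, 10:211--228. arXiv:2101.02094.

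\end{thebibliography}

\end{document}
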